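# A Short Proof of the AdaGrad Regret Bounds via the Midpoint Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the regret bounds of Duchi, Hazan and Singer for AdaGrad with convex losses, a convex domain, and a convex regularizer minimized at the starting point. The idea is to measure each step in the average of two consecutive preconditioners. One telescoping inequality then covers both dual averaging and composite mirror descent. For diagonal matrices, which is the main theorem, the only further ingredient is the AM–GM inequality. For full matrices it is a difference-of-squares identity, and no theorem on matrix monotonicity or concavity is needed. The proof halves the offset $\delta$ required by dual averaging, and the new threshold is sharp. It recovers the printed diagonal mirror-descent bound exactly when $\delta=0$. When $\delta>0$ that bound is false as printed, and we supply the missing term with its best constant.

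## 1 Introduction

AdaGrad preconditions a subgradient method by the square root of the accumulated squared gradients. Its regret guarantees are Theorem 5 (diagonal matrices) and Theorem 8 (full matrices) of Duchi, Hazan and Singer (2010), which we cite as DHS.

The usual proof has several layers. Each of the two updates is given a template bound in terms of dual norms, and a summation lemma controls those norms. Dual averaging needs a further step because its norms lag by one round. With full matrices, one also invokes results from matrix analysis. We show that one choice of metric and one potential replace these layers.

### 1.1 The Adaptive Gradient Algorithm

Let $\mathcal X\subseteq\mathbb R^d$ be convex and contain the starting point $x_1=0$. Let $\varphi:\mathcal X\to\mathbb R$ be convex and minimized at $x_1$. (For an extended-valued regularizer, intersect $\mathcal X$ with its domain.) In round $t$ the learner plays $x_t$, receives a convex loss $f_t$, and takes $g_t\in\partial f_t(x_t)$. The regret against $x^*\in\mathcal X$ is

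$$R_\phi(T)=\sum_{t=1}^T\big[f_t(x_t)+\varphi(x_t)-f_t(x^*)-\varphi(x^*)\big].$$

Fix $\eta>0$ and $\delta\ge0$. Put $G_t=\sum_{\tau\le t}g_\tau g_\tau^\top$ and $H_t=\delta I+S_t$, where $S_0=0$ and

$$S_t=\operatorname{diag}(G_t)^{1/2}\quad\text{(diagonal)}\qquad\text{or}\qquad S_t=G_t^{1/2}\quad\text{(full)}.$$

In the diagonal case $\operatorname{tr}S_T=\sum_i\|g_{1:T,i}\|_2$, where $g_{1:T,i}=(g_{1,i},\dots,g_{T,i})$.

Write $\|v\|_A^2=\langle v,Av\rangle$ and $\ell_t(x)=\eta\langle g_t,x\rangle+\eta\varphi(x)$. The next iterate $x_{t+1}$ minimizes over $\mathcal X$ one of the functions

$$F_t(x)=\sum_{\tau\le t}\ell_\tau(x)+\tfrac12\|x\|_{H_t}^2\qquad\text{(dual averaging)},\tag{1}$$

$$F_t(x)=\ell_t(x)+\tfrac12\|x-x_t\|_{H_t}^2\qquad\text{(mirror descent)}.\tag{2}$$

These are the updates in Algorithms 1 and 2 of DHS, with their primal-dual objective multiplied by $t$. As in DHS, the results concern any run in which the minimizers exist. Ties may be broken arbitrarily, and $H_t$ may be singular.

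### 1.2 A Motivating Calculation

Define the increment and the midpoint

$$\Delta_t=S_t-S_{t-1},\qquad M_t=\tfrac12(S_t+S_{t-1}).$$

In one dimension, $g_t^2=S_t^2-S_{t-1}^2=2M_t\Delta_t$. The AM–GM inequality therefore gives

$$\eta\langle g_t,v\rangle\le\tfrac12\|v\|_{M_t}^2+\eta^2\operatorname{tr}\Delta_t\qquad\text{for all }v.\tag{3}$$

Take $v=x_t-x_{t+1}$. The curvature of the update will cancel the first term on the right, and the second term telescopes. We will see that (3) holds unchanged in every dimension, for both choices of $S_t$.

### 1.3 Outline of Results

Let $z_t$ be the center of the quadratic in $F_t$, so that $z_t=0$ in (1) and $z_t=x_t$ in (2). Let $p=\infty$ for diagonal matrices and $p=2$ for full matrices. Theorems 4 and 6 state that

$$R_\phi(T)\le\frac{\delta}{2\eta}\|x^*\|_2^2+\Big(\frac1{2\eta}\max_{t\le T}\|x^*-z_t\|_p^2+\eta\Big)\operatorname{tr}S_T.\tag{4}$$

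This holds for mirror descent with any $\delta\ge0$, and for dual averaging with any $\delta\ge\frac12\max_t\|g_t\|_p$. It compares with the four bounds of DHS as follows.

- **Dual averaging, their (15) and (18).** Both follow from (4). DHS assume $\delta\ge\max_t\|g_t\|_p$ and have $1/\eta$ where we have $1/(2\eta)$.
- **Full-matrix mirror descent, their (19).** This follows from (4) for every $\delta\ge0$.
- **Diagonal mirror descent, their (16).** This is exactly (4) with $\delta=0$, the case covered by their estimate of the initial divergence. The printed bound has no $\delta$ term, and Section 5 shows that it can fail for every $\delta>0$.

Our assumption that $x_1$ minimizes $\varphi$ makes explicit what DHS need from their normalization $\varphi(x_1)=0$. Their bounds can fail without it (Section 5). Ours then remain valid after adding $\varphi(x_1)-\varphi(x_{T+1})$.

### 1.4 Related Work

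AdaGrad is due to DHS and, independently, McMahan and Streeter (2010). The scalar summation lemma in its usual analysis goes back at least to Auer et al. (2002).

The closest simplifications we know are the following. Gupta et al. (2017), whose approach is developed by Xie et al. (2025), apply the be-the-leader lemma to the preconditioners. Their proof is written for mirror descent without $\varphi$, and it uses derivatives of trace functions and the Löwner–Heinz theorem. McMahan (2017) treats both updates through general follow-the-regularized-leader bounds and an equivalence theorem, and refers to DHS for the matrix summation lemma. Orabona (2019) presents a coordinatewise proof, which does not cover general domains or full matrices.

Our ingredients have precedents.

- Lemma 1 is standard; see Tseng (2008).
- Treating mirror descent and dual averaging through a common auxiliary function is in the spirit of Ito and Fukuda (2016) and McMahan (2017).
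- Writing $g_t^2$ as a difference of squares is a familiar way to prove the scalar summation lemma without induction; see, for example, Zhang et al. (2026).
- Testing the matrix factorization (9) on eigenvectors of the difference is a classical device, used in the proof of the inequality of Powers and Størmer (1970).
- The trace identity (10) appears in Gratton and Toint (2026, Section 3.1). They use it for a *lower* bound on the sum of dual norms in a nonconvex analysis.

Our contribution is to run the regret argument itself in the metric $M_t$. For diagonal mirror descent alone, the saving over the best existing proofs is small. For the whole theorem, it removes the second template, the summation lemma and the separate treatment of lagged dual norms. For full matrices it also removes every appeal to matrix analysis beyond the spectral theorem. No result cited here is assumed below.

## 2 Adaptive Proximal Functions

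We use a single fact about minimizers.

**Lemma 1.** *For either update, every $t\ge1$ and every $x\in\mathcal X$,*

$$\tfrac12\|x-x_{t+1}\|_{H_t}^2\le F_t(x)-F_t(x_{t+1}).\tag{5}$$

**Proof.** Put $y=x_{t+1}$. Since $F_t-\frac12\|\cdot\|_{H_t}^2$ is convex, for $0<\theta<1$ we have

$$0\le F_t\big(y+\theta(x-y)\big)-F_t(y)\le\theta\big(F_t(x)-F_t(y)\big)-\tfrac12\theta(1-\theta)\|x-y\|_{H_t}^2.$$

Divide by $\theta$ and let $\theta\to0$. ∎

Mirror descent carries the left side of (5) into the next round, and dual averaging carries the right side. We take whichever side is carried as our potential.

**Proposition 2.** *Suppose that (3) holds and $\Delta_t\succeq0$ for all $t\le T$. For dual averaging, suppose also that $\Delta_t\preceq2\delta I$ for all $t\le T$. Then for every $x^*\in\mathcal X$,*

$$R_\phi(T)\le\frac\delta{2\eta}\|x^*\|_2^2+\frac1{2\eta}\sum_{t=1}^T\|x^*-z_t\|_{\Delta_t}^2+\eta\operatorname{tr}S_T.\tag{6}$$

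**Proof.** For $t\ge1$, let $P_t(x)$ be the left side of (5) for mirror descent and the right side for dual averaging. Let $P_0(x)=\frac12\|x-x_1\|_{H_0}^2=\frac\delta2\|x\|_2^2$. Since $H_t=H_{t-1}+\Delta_t$, both updates have the form

$$F_t=\ell_t+Q_t+\text{constant},\qquad Q_t(x)=P_{t-1}(x)+\tfrac12\|x-z_t\|_{\Delta_t}^2.\tag{7}$$

Both also satisfy

$$Q_t(x)\ge\tfrac12\|x-x_t\|_{M_t}^2\qquad(x\in\mathcal X).\tag{8}$$

Indeed, for mirror descent $Q_t(x)=\frac12\|x-x_t\|_{H_t}^2$, and $H_t-M_t=\delta I+\frac12\Delta_t\succeq0$. For dual averaging $Q_t(x)\ge P_{t-1}(x)\ge\frac12\|x-x_t\|_{H_{t-1}}^2$, and $H_{t-1}-M_t=\delta I-\frac12\Delta_t\succeq0$.

By (7), the inequality $P_t(x^*)\le F_t(x^*)-F_t(x_{t+1})$ reads

$$\ell_t(x_{t+1})-\ell_t(x^*)\le Q_t(x^*)-P_t(x^*)-Q_t(x_{t+1}).$$

By (3) with $v=x_t-x_{t+1}$, followed by (8),

$$\ell_t(x_t)-\ell_t(x_{t+1})\le Q_t(x_{t+1})+\eta^2\operatorname{tr}\Delta_t+\eta\varphi(x_t)-\eta\varphi(x_{t+1}).$$

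Adding the two gives

$$\ell_t(x_t)-\ell_t(x^*)\le P_{t-1}(x^*)-P_t(x^*)+\tfrac12\|x^*-z_t\|_{\Delta_t}^2+\eta^2\operatorname{tr}\Delta_t+\eta\varphi(x_t)-\eta\varphi(x_{t+1}).$$

Now sum over $t$. The left sides total at least $\eta R_\phi(T)$, because $g_t\in\partial f_t(x_t)$. On the right, telescope and use $P_T(x^*)\ge0$ and $\varphi(x_1)\le\varphi(x_{T+1})$. ∎

## 3 Diagonal Matrix Proximal Functions

The hypotheses of Proposition 2 follow from the calculation of Section 1.2, applied to each coordinate.

**Lemma 3.** *If $S_t=\operatorname{diag}(G_t)^{1/2}$ for all $t$, then (3) holds and $0\preceq\Delta_t\preceq\|g_t\|_\infty I$.*

**Proof.** Let $a$ and $b=(a^2+g_{t,i}^2)^{1/2}$ be the $i$th diagonal entries of $S_{t-1}$ and $S_t$. Then $0\le b-a\le|g_{t,i}|$, and by AM–GM,

$$\eta|g_{t,i}v_i|=\sqrt{(b+a)v_i^2\cdot\eta^2(b-a)}\le\tfrac14(b+a)v_i^2+\eta^2(b-a).$$

Summing over $i$ gives (3). ∎

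We can now state the main theorem.

**Theorem 4.** *Consider diagonal AdaGrad in the setting of Section 1.1, where $x_1=0$ minimizes $\varphi$, and let $x^*\in\mathcal X$. Dual averaging with $\delta\ge\frac12\max_{t\le T}\|g_t\|_\infty$ satisfies*

$$R_\phi(T)\le\frac\delta{2\eta}\|x^*\|_2^2+\Big(\frac1{2\eta}\|x^*\|_\infty^2+\eta\Big)\sum_{i=1}^d\|g_{1:T,i}\|_2.$$

*Mirror descent with any $\delta\ge0$ satisfies*

$$R_\phi(T)\le\frac\delta{2\eta}\|x^*\|_2^2+\Big(\frac1{2\eta}\max_{t\le T}\|x^*-x_t\|_\infty^2+\eta\Big)\sum_{i=1}^d\|g_{1:T,i}\|_2.$$

**Proof.** By Lemma 3, Proposition 2 applies. Since $\Delta_t$ is diagonal and nonnegative, $\|v\|_{\Delta_t}^2\le\|v\|_\infty^2\operatorname{tr}\Delta_t$. Insert this in (6) and use $\sum_t\operatorname{tr}\Delta_t=\operatorname{tr}S_T$. ∎

## 4 Full Matrix Proximal Functions

The matrices $S_t$ and $S_{t-1}$ need no longer commute. The difference of their squares still factors after symmetrization, because the cross terms cancel:

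$$g_tg_t^\top=S_t^2-S_{t-1}^2=M_t\Delta_t+\Delta_tM_t.\tag{9}$$

This identity supplies every hypothesis of Proposition 2.

**Lemma 5.** *If $S_t=G_t^{1/2}$ for all $t$, then (3) holds and $0\preceq\Delta_t\preceq\|g_t\|_2I$.*

**Proof.** Drop the index $t$ from $g$, $M$ and $\Delta$. If $Mu=0$, then $S_tu=S_{t-1}u=0$, since both matrices are positive semidefinite. Hence $\Delta u=0$, and $\langle g,u\rangle=0$ by (9). We may therefore restrict to the range of $M$ and assume $M\succ0$.

Multiply (9) by $M^{-1}$ and take traces:

$$\langle g,M^{-1}g\rangle=2\operatorname{tr}\Delta.\tag{10}$$

Inequality (3) is now the expansion of $\frac12\|v-\eta M^{-1}g\|_M^2\ge0$.

Next let $\Delta u=\lambda u$ with $\|u\|_2=1$. By (9),

$$\langle g,u\rangle^2=2\lambda\langle u,Mu\rangle,$$

so $\lambda\ge0$. Since $2M=\Delta+2S_{t-1}\succeq\Delta$, the right side is at least $\lambda^2$. Thus $\lambda\le\|g\|_2$. ∎

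**Theorem 6.** *Consider full-matrix AdaGrad in the setting of Section 1.1, where $x_1=0$ minimizes $\varphi$, and let $x^*\in\mathcal X$. Dual averaging with $\delta\ge\frac12\max_{t\le T}\|g_t\|_2$ satisfies*

$$R_\phi(T)\le\frac\delta{2\eta}\|x^*\|_2^2+\Big(\frac1{2\eta}\|x^*\|_2^2+\eta\Big)\operatorname{tr}\big(G_T^{1/2}\big).$$

*Mirror descent with any $\delta\ge0$ satisfies*

$$R_\phi(T)\le\frac\delta{2\eta}\|x^*\|_2^2+\Big(\frac1{2\eta}\max_{t\le T}\|x^*-x_t\|_2^2+\eta\Big)\operatorname{tr}\big(G_T^{1/2}\big).$$

**Proof.** By Lemma 5, Proposition 2 applies. Since $\Delta_t\succeq0$, we have $\|v\|_{\Delta_t}^2\le\|v\|_2^2\operatorname{tr}\Delta_t$. Insert this in (6) and sum the traces. ∎

## 5 Sharpness of the Conditions

Three examples account for the differences between our statements and those of DHS. They play no part in the proofs above. All have $\eta=1$ and $d=1$, so the diagonal and full algorithms coincide.

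**The threshold for dual averaging.** Fix $0<\delta<\frac12$. Take $\mathcal X=\mathbb R$, $\varphi=0$, $x^*=0$ and $T=n+1$. Use linear losses with $g_1=\dots=g_n=-1/n$ and $g_{n+1}=1$, so that $\max_t|g_t|=1$. For $0\le t\le n$,

$$x_{t+1}=\frac{t/n}{\delta+\sqrt t/n}\le\frac t{n\delta}.$$

Consequently

$$R_\phi(T)=x_{n+1}-\frac1n\sum_{t=1}^nx_t\ge\frac1{\delta+n^{-1/2}}-\frac1{2\delta}\ \xrightarrow[n\to\infty]{}\ \frac1{2\delta}>1.$$

The right side of (4) is $\sqrt{1+1/n}$, which tends to $1$. Hence the factor $\frac12$ in the condition on $\delta$ cannot be lowered.

**The $\delta$ term for mirror descent.** Fix $\delta>0$. Take $\mathcal X=[0,1]$, $\varphi=0$, $x^*=1$ and $f_t(x)=-\delta x/T$. Each step has length at most $1/T$, so $x_t\le(t-1)/T$ and

$$R_\phi(T)=\frac\delta T\sum_{t=1}^T(1-x_t)\ge\frac\delta2.$$

The right side of (4) is $\frac\delta2+\frac{3\delta}{2\sqrt T}$. Bound (16) of DHS omits the first term, and so fails for $T\ge10$. Letting $T\to\infty$ shows that the constant $\frac12$ in our $\delta$ term is the best possible.

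**The starting point.** Take $\mathcal X=[0,1]$, $\varphi(x)=-x$, $T=1$, $f_1=0$, $\delta=0$ and $x^*=1$. For either update the regret is $1$, while all the bounds equal $0$. Thus $\varphi(x_1)=0$ alone does not suffice.

## 6 Conclusions

Both AdaGrad updates satisfy the same one-step inequality once movement is measured in the midpoint metric. The square root enters only through the factorization of $S_t^2-S_{t-1}^2$, which works for diagonal and full matrices alike. The argument also explains the offset in dual averaging: it lifts the old preconditioner above the midpoint, which takes half an increment.

## References

- P. Auer, N. Cesa-Bianchi and C. Gentile. Adaptive and self-confident on-line learning algorithms. *Journal of Computer and System Sciences* 64, 2002.
- J. Duchi, E. Hazan and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *COLT*, 2010. Theorem and equation numbers refer to this version.
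- S. Gratton and Ph. L. Toint. A unified convergence theory for adaptive first-order methods in the nonconvex case, including AdaNorm, full and diagonal AdaGrad and Muon. arXiv:2604.17423, 2026.
- V. Gupta, T. Koren and Y. Singer. A unified approach to adaptive regularization in online and stochastic optimization. arXiv:1706.06569, 2017.
- M. Ito and M. Fukuda. A family of subgradient-based methods for convex optimization problems in a unifying framework. *Optimization Methods and Software* 31, 2016.
- H. B. McMahan. A survey of algorithms and analysis for adaptive online learning. *Journal of Machine Learning Research* 18, 2017.
- H. B. McMahan and M. Streeter. Adaptive bound optimization for online convex optimization. *COLT*, 2010.
- F. Orabona. Online learning: a modern introduction using convex optimization. arXiv:1912.13213, first version 2019.
- R. T. Powers and E. Størmer. Free states of the canonical anticommutation relations. *Communications in Mathematical Physics* 16, 1970.
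- P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.
- S. Xie, T. Wang, S. Reddi, S. Kumar and Z. Li. Structured preconditioners in adaptive optimization: a unified analysis. arXiv:2503.10537, 2025.
- W. Zhang, R. Yu and P. Zhao. Matrix AdaGrad: row-wise and column-wise adaptive subgradient methods. arXiv:2609.21815, 2026.
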